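# Attainable Causal Excursion Odds Ratios in Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary proximal outcomes in micro-randomized trials (MRTs) often record whether an event occurs within a window of several decision points. A main argument for modeling causal excursion effects on the odds ratio scale is that any odds ratio can be paired with any baseline risk. However, successive windows overlap, so probabilities that are valid at each decision point need not come from any trial. We ask which odds ratios can occur when the response to treatment is unrestricted. When treatment is withheld during the window, we give necessary and sufficient conditions for moderated, time-varying effects across all windows, and an algorithm that generates every solution. When randomization continues during the window, we prove an information inequality and use it to find the longest window that supports a given odds ratio and baseline. The answer is sharp up to constant factors, and asymptotically exact for rare or nearly certain outcomes. Finally, we classify odds ratios that persist as the window length $\Delta$ grows. Depending on the reference policy and the sign of the effect, the waiting time to the next event must have an exponential tail, must have a tail of at most $\exp(-c\sqrt\Delta)$, or may be infinite. We find the best exponents.

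## 1 Introduction

In a micro-randomized trial (MRT), a mobile health intervention is randomized for each participant at many decision points. The usual estimand is the causal excursion effect (CEE), which compares treating with not treating at one decision point (Boruvka et al. 2018; Qian et al. 2021). Earlier treatments follow the trial policy, and later ones follow a reference policy.

For binary outcomes, Yu and Qian (2025) developed estimators of the CEE on the odds ratio scale, allowing a general window length and reference policy. One of their motivations is that this scale always yields valid probabilities. For a point treatment, the odds ratio is indeed variation independent of the baseline risk, unlike the relative risk (Richardson et al. 2017). In an MRT, however, the outcome is often whether an event occurs in the window. Examples are opening an app within one to five days, or having a stress episode within 120 one-minute decision points (Bao et al. 2023). One event then determines the outcomes of many decision points. **Which causal excursion odds ratios and baseline risks can such a trial actually have?**

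The closest work concerns the coherence of causal models. Robins et al. (2007) showed that history-adjusted marginal structural models can be incoherent. Guo et al. (2021), building on Wang et al. (2017), argued that multiplicative excursion contrasts at different times and horizons are variation independent of one another. Their argument neither prescribes baseline risks nor imposes the overlap of event windows. Jewell and Nielsen (1993) studied consistency between predictions made from different time origins. To our knowledge, the attainable excursion effects for window outcomes have not been described.

We give three answers. Under the no-treatment reference policy, any single window is unconstrained, and explicit linear inequalities characterize what is possible across windows. These inequalities exclude ordinary specifications, such as a common odds ratio of 1.5 for one-day and two-day windows with a baseline hazard of 5% and randomization probability 0.6. When the reference policy is the trial policy, even a single window is constrained, and we determine how long it can be. For all constant policies, we find the heaviest waiting-time tail compatible with an odds ratio that persists over long windows.

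Section 2 defines attainability. Sections 3 to 5 present the results, Section 6 illustrates them with the Drink Less design, and Section 7 is a discussion. Proofs are in the Supplementary Material.

## 2 Causal Excursion Odds Ratio for Window Outcomes

### 2.1 Data Structure

At decision point $t=1,2,\ldots$, an individual has history $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$ and receives treatment $A_t\in\{0,1\}$. The moderator $S_t$ is a function of $H_t$. We assume that individuals are always eligible and that $P(A_t=1\mid H_t)=p_t(S_t)\in[c,1-c]$ for some $c>0$. This is Simple Randomization in the terminology of Yu and Qian (2025).

Let $R_t\in\{0,1\}$, a component of $X_{t+1}$, indicate an event between decision points $t$ and $t+1$. The waiting time and the proximal outcome are
$$D_t=\min\{k\ge1:R_{t+k-1}=1\},\qquad Y_{t,\Delta}=1(D_t\le\Delta).$$
The waiting time takes values in $\bar{\mathbb N}=\{1,2,\ldots,\infty\}$. With the convention $\infty+1=\infty$,
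$$\{D_t=k+1\}=\{R_t=0,\ D_{t+1}=k\},\qquad k\in\bar{\mathbb N}.\tag{1}$$
We write $[T]=\{1,\ldots,T\}$ and $\mathrm{kl}(m,p)=m\log\frac mp+(1-m)\log\frac{1-m}{1-p}$.

### 2.2 Excursion Effects and Attainability

A *mechanism* consists of a law for $X_1$ and conditional laws for $X_{t+1}$ given $(H_t,A_t)$. These laws are unrestricted, and covariates may take values in any standard Borel space.

Let $P_{t,a}$ be the law obtained by following the trial policy before $t$, setting $A_t=a$, and afterwards treating with reference probabilities $\pi_u(H_u)$. Under consistency and sequential ignorability, this is the law of the potential outcomes under the excursion. Define
$$\mu_{a,t}(\Delta\mid S_t)=P_{t,a}(D_t\le\Delta\mid S_t),\qquad f_{a,t}(k\mid S_t)=P_{t,a}(D_t=k\mid S_t).$$
The effect studied by Yu and Qian (2025) is
$$\mathrm{CEE}_\Delta(t;S_t)=\operatorname{logit}\mu_{1,t}(\Delta\mid S_t)-\operatorname{logit}\mu_{0,t}(\Delta\mid S_t).$$
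Specifying the baseline risk and the CEE amounts to specifying both risks. A specification is *attainable* if some mechanism produces it.

**Definition 1 (Constant setting).** In the constant setting, $S_t=\emptyset$, $p_t=p=1-q\in(0,1)$ and $\pi_t=\pi\in[0,1]$. A pair $(\mu_0,\mu_1)$ is *attainable at window $\Delta$* if some mechanism has $\mu_{a,t}(\Delta)=\mu_a$ for both $a$ and all $t\ge1$. A mechanism is *homogeneous* if $\mu_{a,t}(\Delta)=\mu_a(\Delta)$ is free of $t$ for all $a$ and $\Delta$.

**Proposition 1.** *In the constant setting, every pair in $(0,1)^2$ is attainable at window $\Delta$ if and only if $\Delta=1$ or $\pi\in\{0,1\}$.*

## 3 An Exact Characterization Under the No-Treatment Reference Policy

Let $\pi_t\equiv0$, as in Qian et al. (2021). For each $t\in[T]$, where $T\le\infty$, prescribe the law of $S_t$, the function $p_t$, and probability mass functions $f_{0,t}(\cdot\mid S_t)$ and $f_{1,t}(\cdot\mid S_t)$ on $\bar{\mathbb N}$. This prescribes the baseline risk and the CEE at every window. Put
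$$\bar f_{0,t}(k)=\mathbb E f_{0,t}(k\mid S_t),\qquad \bar f_t(k)=\mathbb E\{p_tf_{1,t}(k\mid S_t)+(1-p_t)f_{0,t}(k\mid S_t)\}.$$

**Theorem 1.** *The specification is attainable if and only if*
$$\bar f_{0,t+1}(k)\ge\bar f_t(k+1)\qquad\text{for all }t<T\text{ and }k\in\bar{\mathbb N}.\tag{2}$$
*When (2) holds, Algorithm 1 attains it.*

> **Algorithm 1: Generating an MRT with prescribed odds ratios.** Draw a clock $C_1\sim\bar f_{0,1}$. For $t\in[T]$:
>
> **Step 1.** Draw $S_t$ from its conditional law given $C_t$, under the joint law in which $S_t$ has its prescribed distribution and $C_t\mid S_t\sim f_{0,t}(\cdot\mid S_t)$.
>
> **Step 2.** Assign $A_t$. If $A_t=1$, draw $C_t'\sim f_{1,t}(\cdot\mid S_t)$. Otherwise set $C_t'=C_t$.
>
> **Step 3.** Set $R_t=1(C_t'=1)$. If $R_t=0$, set $C_{t+1}=C_t'-1$. If $R_t=1$ and $t<T$, draw $C_{t+1}$ from
> $$g_t(k)=\{\bar f_{0,t+1}(k)-\bar f_t(k+1)\}/\bar f_t(1).$$
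>
> After $T$, any pending clock runs down to its event.

**Remark 1.** When treatment has no effect and nothing varies with $t$, (2) is the classical fact that a forward recurrence time has a nonincreasing density (Cox 1962). Drawing the untreated event time first, and the covariates given it, is a device from the simulation of structural survival models (Young et al. 2010; Havercroft and Didelez 2012).

**Remark 2.** For $S_t=\emptyset$, Theorem 1 gives an unconstrained parametrization. Choose the mass functions $f_{0,1}$, $f_{1,t}$ and $g_t$ freely, and set $f_{0,t+1}(k)=\bar f_t(k+1)+\bar f_t(1)g_t(k)$. This generates exactly the attainable specifications.

## 4 Sharp Limits Under the Trial Reference Policy

Now let $\pi_t=p_t$, so that $\mu_{a,t}(\Delta\mid S_t)=P(Y_{t,\Delta}=1\mid S_t,A_t=a)$. The effect is then limited by how often the outcome can switch between 0 and 1. For $\epsilon\in(0,1]$, define
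$$\Psi(\epsilon)=\inf_{0<s<1}\frac{1}{(1-s)^2}\log\frac1{s^2\epsilon}.$$
Taking $s=1/2$ gives $\Psi(\epsilon)\le4\log(4/\epsilon)$. Taking $s=1/\log(1/\epsilon)$ gives $\Psi(\epsilon)\sim\log(1/\epsilon)$ as $\epsilon\to0$.

**Theorem 2.** *Let $\pi_t=p_t$ and $T<\infty$. Fix $y\in\{0,1\}$, suppose $P(Y_{t,\Delta}=y\mid S_t)\ge\epsilon$ for $t\in[T]$, and put $m_t=P(A_t=1\mid S_t,Y_{t,\Delta}=y)$. Then*
$$\sum_{t=1}^T\mathbb E\{1(Y_{t,\Delta}=y)\,\mathrm{kl}(m_t,p_t)\}\le\Psi(\epsilon)\Big\{1+\sum_{t<T}P(D_t=\Delta+1)\Big\}.\tag{3}$$

For $y=0$, $m_t$ is the second nuisance function in the doubly robust estimator of Yu and Qian (2025).

**Corollary 1.** *Let $\pi_t=p_t$. Suppose both risks lie in $[\epsilon,1-\epsilon]$ for all $t\in[T]$ and all $\Delta$ in a set $\mathcal D\subset[T]$. Put $e_\Delta=T^{-1}\sum_{t\le T}\mathbb E\{\mathrm{CEE}_\Delta(t;S_t)^2\}$. For a constant $C$ depending only on $c$ and $\epsilon$,*
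$$e_\Delta\le C/\Delta\quad(\Delta\in\mathcal D),\qquad\sum_{\Delta\in\mathcal D}e_\Delta\le C.$$

The corollary allows $S_t=H_t$. It also bounds the mean square of the best linear projection of the CEE under equal time weights.

The next theorem shows that (3) is essentially the only restriction on a single marginal odds ratio. A pair $(\mu_0,\mu_1)\in(0,1)^2$ with $\mu_0\ne\mu_1$ defines a $2\times2$ table in which $P(A=1)=p$ and $P(Y=1\mid A=a)=\mu_a$. Let $y$ be the less likely value of $Y$, with $y=1$ in a tie. Put
$$\mu=P(Y=1),\quad\epsilon=P(Y=y),\quad m=P(A=1\mid Y=y),\quad \Delta^\circ=\frac{\mu\log(1/\epsilon)}{\epsilon\,\mathrm{kl}(m,p)}.$$

**Theorem 3.** *Consider the constant setting with $\pi=p$.*

*(i) The pair is attainable at every window $\Delta\le c_p\Delta^\circ$ and at no window $\Delta>12\Delta^\circ$. Here $c_p>0$ depends only on $p$.*

*(ii) For every $\eta\in(0,1)$ there is $\epsilon_0(p,\eta)>0$ such that, whenever $\epsilon\le\epsilon_0$, the constants $c_p$ and $12$ can be replaced by $1-\eta$ and $1+\eta$.*

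**Remark 3.** For a fixed odds ratio other than one, a rare outcome permits windows of order $\log(1/\epsilon)$. A nearly certain outcome permits windows of order $\epsilon^{-1}\log(1/\epsilon)$. Thus the symmetry of the odds ratio in the outcome coding does not extend to attainability.

**Remark 4.** Inequality (3) resembles the level-one inequality for Boolean functions (Talagrand 1996; Impagliazzo et al. 2014). That inequality bounds the correlations of many inputs with one function, whereas here each treatment has its own outcome. The logarithmic scale in Theorem 3 is that of the Erdős–Rényi (1970) law. Our proof of (3) uses a capped version of Page's (1954) cumulative sum statistic.

## 5 Odds Ratios That Persist Over Long Windows

We now allow any $\pi$ in the constant setting. A homogeneous mechanism has *persistent effect* $\beta\in\mathbb R\setminus\{0\}$ if both risks lie in $(0,1)$ for all large $\Delta$ and $\mathrm{CEE}_\Delta\to\beta$. A proportional odds model for the waiting time is the simplest example. Write
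$$G_a(\Delta)=1-\mu_a(\Delta),\qquad G=pG_1+qG_0$$
for the probabilities of an event-free window. Let $\varphi(x)=\log(q+pe^x)-px$, and define
$$z=\frac{1-\pi+\pi e^{-\beta}}{q+pe^{-\beta}},\qquad m_\beta=\frac{pe^{-\beta}}{q+pe^{-\beta}},\qquad J=\max_{\theta\in\mathbb R}\Big\{\theta(m_\beta-p)-\int_0^1\varphi(\theta v)\frac{dv}v\Big\}.$$

**Theorem 4.** *Among homogeneous mechanisms with persistent effect $\beta$, the following hold.*

*(i) If $\beta(p-\pi)<0$, all satisfy $\limsup_\Delta G(\Delta)^{1/\Delta}\le z<1$. No smaller constant has this property.*

*(ii) If $\pi=p$, then $J>0$ and all satisfy*
$$G(\Delta)\le\exp\{-(1+o(1))\sqrt{2J\Delta}\}.$$
*Some mechanism attains equality.*

*(iii) If $\beta(p-\pi)>0$, some mechanism has $\lim_\Delta G(\Delta)>0$.*

**Remark 5.** Under the no-treatment reference policy, a persistent protective effect requires exponentially short waiting times, while a persistent promoting effect does not. Under the trial reference policy, a persistent effect of either sign is impossible if waiting times have a power-law tail, or if a positive fraction of users never return.

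### 5.1 Other Link Functions

Theorems 1 to 3 concern the risks themselves, so they apply to every link. Corollary 1 holds for any continuously differentiable link, with a different constant.

Section E.1 shows that every homogeneous mechanism satisfies $(p-\pi)\lim_\Delta\{\mu_1(\Delta)-\mu_0(\Delta)\}\ge0$, and that the limit is zero when $\pi=p$. Hence, under the sign conditions of Theorem 4(i) and (ii), no homogeneous mechanism has a persistent risk difference or log relative risk.

## 6 Application: The Drink Less Design

The Drink Less MRT randomized notifications daily with $p=0.6$. Suppose a planner of a similar trial takes $\pi=0$, a constant baseline hazard $h$, and an odds ratio $\psi$ common to all windows. These inputs are hypothetical.

Here $\mu_0(k)=1-(1-h)^k$, and (2) becomes
$$\frac{f_1(k)}{f_0(k)}=\frac{\psi}{\{1+(\psi-1)\mu_0(k-1)\}\{1+(\psi-1)\mu_0(k)\}}\le1+\frac h{p(1-h)},\qquad k\ge2.$$
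For $\psi<1$ the ratio increases to $1/\psi$. For $\psi>1$ it is largest at $k=2$. With $h=0.05$, the attainable odds ratios are therefore, after rounding,
$$\psi\in[0.92,\ 1.10]\cup[159,\ \infty).$$

The contradiction at $\psi=1.5$ needs only two days. Randomize today and withhold treatment tomorrow. The model gives probability $0.6(0.0663)+0.4(0.0475)=0.0588$ to no event today followed by an event tomorrow. It also gives probability $0.05$ to an event tomorrow.

## 7 Discussion

For window outcomes, valid probabilities at each decision point do not ensure that an odds ratio model describes a possible trial. The restrictions depend strongly on the reference policy. Under the no-treatment policy, we suggest checking (2) before pooling effects across windows or choosing inputs for a power calculation. Algorithm 1 then supplies a simulation model.

Our results have limits. Theorem 1 prescribes the law of each moderator but not their joint law, so requiring exogenous moderators may add restrictions. Theorems 3 and 4 concern effects that are constant over an unbounded sequence of decision points. Their extremal mechanisms are artificial, and realistic responses may obey tighter bounds. For $0<\pi<1$ we have not characterized all attainable effect curves. That problem, and extensions to eligibility constraints and General Randomization, remain open.

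# Supplementary Material

In the constant setting, drawing a participant type at baseline mixes mechanisms and mixes their risks linearly. Exchanging the treatment labels maps $(p,\pi,\beta)$ to $(1-p,1-\pi,-\beta)$. We use both facts below.

## A Proof of Proposition 1

For $\Delta=1$, draw $R_t\sim\mathrm{Bernoulli}(\mu_{A_t})$. For $\pi=0$, the four mechanisms
$$R_t=0,\qquad R_t=1,\qquad R_t=A_t,\qquad R_t=\prod_{u=\max(1,t-\Delta+1)}^t(1-A_u)$$
attain $(0,0)$, $(1,1)$, $(0,1)$ and $(1,0)$. Their mixtures fill the square. Exchanging labels handles $\pi=1$.

Now let $\Delta\ge2$ and $b=\min(\pi,1-\pi)>0$. The first and third windows cover the second, so $(Y_{1,\Delta},Y_{2,\Delta},Y_{3,\Delta})\ne(0,1,0)$. The treatments take this pattern with probability $pq^2$. Hence $\sum_{t\le3}P(Y_{t,\Delta}\ne A_t)\ge pq^2$.

Every sequence of $\Delta-1$ later treatments has reference probability at least $b^{\Delta-1}$. Thus each summand is at most $b^{1-\Delta}(\mu_0+1-\mu_1)$. This excludes a neighborhood of $(0,1)$. ∎

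## B Proof of Theorem 1

**Necessity.** The law $P_{t+1,0}$ follows the trial policy through $t$ and never treats afterwards. Under it, $D_t$ has law $\bar f_t$ and $D_{t+1}$ has law $\bar f_{0,t+1}$. Thus (1) gives (2).

**Sufficiency.** By (2), the numerators of $g_t$ are nonnegative. Their sum is $1-\{1-\bar f_t(1)\}=\bar f_t(1)$, so $g_t$ is a probability mass function. If $\bar f_t(1)=0$, all numerators vanish and we choose $g_t$ arbitrarily.

Suppose that $C_t\sim\bar f_{0,t}$ under the trial policy. After Step 1, $S_t$ has its prescribed law and $C_t\mid S_t\sim f_{0,t}$. Since $A_t$ is independent of $C_t$ given $S_t$, Step 2 gives $C_t'\sim\bar f_t$. Step 3 then gives
$$P(C_{t+1}=k)=\bar f_t(k+1)+\bar f_t(1)g_t(k)=\bar f_{0,t+1}(k).$$
By induction, these laws hold for every $t\in[T]$.

Under $P_{t,a}$ no later treatment resets the clock, so $D_t=C_t'$. Its conditional law given $S_t$ is $f_{a,t}$. ∎

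## C Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

Put $B_t=1(Y_{t,\Delta}=y)$, $K_t=\mathrm{kl}(m_t,p_t)$ and
$$\Lambda_t=(m_t/p_t)^{A_t}\{(1-m_t)/(1-p_t)\}^{1-A_t}.$$
Almost surely $\Lambda_t>0$ when $B_t=1$. Conditioning on $(S_t,B_t)$ shows that the left side of (3) equals $\Sigma=\sum_t\mathbb E(B_t\log\Lambda_t)$, where terms with $B_t=0$ are zero.

Fix $s\in(0,1)$, and define $M>1$ by $M^{1-s}=1/(s^2\epsilon)$. Set $V_0=1$ and
$$V_t=\min\{M,\max(1,V_{t-1}\Lambda_t)\},\qquad O_t=\log^+(V_{t-1}\Lambda_t/M).$$
Then $\log\Lambda_t\le\log V_t-\log V_{t-1}+O_t$. Let $N$ be the number of runs of ones in $B_1,\ldots,B_T$. Summing over each run gives
$$\Sigma\le\mathbb E(N)\log M+\sum_t\mathbb EO_t.\tag{4}$$

To bound the last sum, let $\chi(v)=sv-v^s+1-s$. This function is convex on $[0,\infty)$, with minimum $\chi(1)=0$. Its tangent at $M$, together with $x-M\ge M\log(x/M)$, gives
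$$\chi(V_{t-1}\Lambda_t)\ge\chi(V_t)+s(M-M^s)O_t.$$
We have $\mathbb E(\Lambda_t\mid H_t)=1$. Jensen's inequality under $\mathrm{Bernoulli}(m_t)$ gives $\mathbb E(\Lambda_t^s\mid H_t)\ge e^{-(1-s)K_t}\ge1-(1-s)K_t$. Since $V_{t-1}$ is a function of $H_t$,
$$\mathbb E\{\chi(V_{t-1}\Lambda_t)\mid H_t\}\le\chi(V_{t-1})+(1-s)M^sK_t.$$
Combining the last two displays and summing over $t$,
$$\sum_t\mathbb EO_t\le\frac{1-s}{s(M^{1-s}-1)}\sum_t\mathbb EK_t\le s\epsilon\sum_t\mathbb EK_t\le s\Sigma.$$
The final step uses $\mathbb E(B_t\mid S_t)\ge\epsilon$. Substituting in (4) and minimizing over $s$ gives $\Sigma\le\Psi(\epsilon)\mathbb EN$.

For either value of $y$, $N$ is at most one plus the number of $t<T$ with $Y_{t,\Delta}=0$ and $Y_{t+1,\Delta}=1$. By (1), this event is $\{D_t=\Delta+1\}$. ∎

### C.2 Proof of Corollary 1

If $D_t=\Delta+1$, the next $\Delta$ outcomes equal one. These stretches are disjoint, so
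$$\#\{t<T:D_t=\Delta+1\}\le1+\Delta^{-1}\sum_{t\le T}Y_{t,\Delta}.\tag{5}$$
Take $y=0$. Bayes' rule gives
$$m_t-p_t=\frac{p_t(1-p_t)(\mu_{0,t}-\mu_{1,t})}{P(Y_{t,\Delta}=0\mid S_t)}.$$
By Pinsker's inequality and the Lipschitz property of the logit on $[\epsilon,1-\epsilon]$, the left side of (3) is at least a constant times $Te_\Delta$. By (5), the braces in (3) are at most $3T/\Delta$. Their sum over $\Delta\in[T]$ is at most $2T$. ∎

## D Proof of Theorem 3

### D.1 Lemmas

In both lemmas, unmarked probabilities refer to independent $\mathrm{Bernoulli}(p)$ variables $A_1,A_2,\ldots$. Under $Q_{j,a}$, they are instead independent with success probability $p$ before $j$, $a$ at $j$, and $\pi$ after $j$.

**Lemma 1.** *Let $U$ be an independent auxiliary variable. Let $\tau\ge1$ be a stopping time for the filtration $\sigma(U,A_1,\ldots,A_k)$, with $\mathbb E\tau<\infty$. Some homogeneous mechanism satisfies*
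$$1-\mu_a(\Delta)=\frac1{\mathbb E\tau}\sum_{j\ge1}Q_{j,a}(\tau\ge j+\Delta).$$

*Proof.* Divide time into cycles. Each cycle applies $\tau$ to a fresh copy of $U$ and to its own treatments, and has one event, at its last decision point.

Before a decision, the state consists of the position $j$ in the cycle and $(U,A_1,\ldots,A_{j-1})$. Under the trial policy this state is a Markov chain, with invariant law
$$P\{(U,A_1,\ldots,A_{j-1})\in\cdot\,,\ \tau\ge j\}/\mathbb E\tau,\qquad j\ge1.$$
Draw the initial state from this law. At position $j$ the waiting time is $\tau-j+1$, which gives the formula. ∎

**Lemma 2.** *There are $c_0,C_0>0$, depending only on $p$, with the following property. Let $\ell\ge1$ be an integer, $m\in(0,1)$, $\delta\in(0,1/2]$ and $K=\mathrm{kl}(m,p)$. Suppose that*
$$\ell K\le c_0\qquad\text{or}\qquad\sqrt{\ell K}+C_0\le\sqrt{\log(1/\delta)}.$$
*Then some $\phi:\{0,1\}^\ell\to[0,1]$ satisfies $\mathbb E\phi=\delta$ and $\mathbb E(\phi A_j)=\delta m$ for all $j\le\ell$.*

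*Proof.* By exchanging labels, assume $m\ge p$. Let $Z=\ell^{-1}\sum_{j\le\ell}A_j$. It suffices to find $\phi_0(Z)\in[0,1]$ with $\mathbb E\phi_0=\delta$ and $\mathbb E(\phi_0Z)\ge\delta m$. A mixture of $\phi_0$ and the constant $\delta$ then works, by symmetry in the coordinates.

In the first case take $\phi_0=\delta\{1+1(Z>p)-P(Z>p)\}$. The constant $c_1=\inf_\ell\sqrt\ell\,\mathbb E(Z-p)_+$ is positive by the central limit theorem. Thus $\mathbb E(\phi_0Z)\ge\delta(p+c_1/\sqrt\ell)$. Pinsker's inequality gives $m-p\le\sqrt{K/2}$, so $c_0=2c_1^2$ suffices.

In the second case take $\phi_0=\delta\,1(Z\ge m)/P(Z\ge m)$. We need $P(Z\ge m)\ge\delta$. Zubkov and Serov (2013) proved that, for integers $\ell p\le k<\ell$,
$$P(\ell Z\ge k)\ge1-\Phi\big(\sqrt{2\ell\,\mathrm{kl}(k/\ell,p)}\big),$$
where $\Phi$ is the standard normal distribution function. For $k=\ell$ this follows from $1-\Phi(x)\le e^{-x^2/2}$.

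Take $k=\lceil\ell m\rceil$. The function $\sqrt{\mathrm{kl}(\cdot,p)}$ is Hölder continuous of order $1/2$ on $[0,1]$, and $1-\Phi(x)\ge e^{-(x+2)^2/2}$ for $x\ge0$. Hence, for a suitable $C_0$,
$$P(Z\ge m)\ge\exp\{-(\sqrt{\ell K}+C_0)^2\}\ge\delta.\qquad∎$$

### D.2 The Longest Window

Write $K=\mathrm{kl}(m,p)$.

**Impossibility.** If the pair is attainable, (3) and (5) give $T\epsilon K\le\Psi(\epsilon)(2+T\mu/\Delta)$. Letting $T\to\infty$ gives
$$\Delta\le\Delta^\circ\,\Psi(\epsilon)/\log(1/\epsilon).$$
The last ratio is at most 12 for $\epsilon\le1/2$, and tends to one as $\epsilon\to0$.

**A block construction.** It suffices to arrange
$$P(Y_{t,\Delta}=y)=\epsilon,\qquad P(A_t=1,Y_{t,\Delta}=y)=\epsilon m.\tag{6}$$
Suppose Lemma 2 applies with $(\ell,\delta)=(\Delta,\epsilon)$. Partition the integers into blocks of length $\Delta$, generating any treatments before time 1 as baseline covariates. Allow events only at block ends, with probability $\phi$ if $y=1$ and $1-\phi$ if $y=0$. Here $\phi$ is evaluated on the block's treatments.

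The window starting at $t$ contains exactly one block end, that of its own block. Hence (6) holds.

**Attainability in (ii).** Let $\Delta\le(1-\eta)\Delta^\circ$. If $y=1$, then $\Delta K\le(1-\eta)\log(1/\epsilon)$, and the block construction applies for small $\epsilon$.

If $y=0$, put
$$\ell=\lceil(1+\eta)\epsilon\Delta\rceil,\qquad \frac1\delta=\frac1\epsilon-\frac\Delta\ell\ge\frac\eta{2\epsilon}.$$
Then $\ell\le\Delta$ and $\ell K\le(1-\eta^2)\log(1/\epsilon)-\log\min(p,q)$. So Lemma 2 applies when $\epsilon$ is small in terms of $p$ and $\eta$.

After seeing $A_1,\ldots,A_\ell$, set $\tau=\ell+\Delta$ with probability $\phi$, and $\tau=\ell$ otherwise. Then $\mathbb E\tau=\ell+\delta\Delta=\delta\ell/\epsilon$. By Lemma 1, the two probabilities in (6) are $\ell\delta/\mathbb E\tau=\epsilon$ and $\ell\delta m/\mathbb E\tau=\epsilon m$.

**Attainability in (i).** For $\epsilon\le\epsilon_0=\epsilon_0(p,1/2)$, use (ii). Otherwise $\Delta^\circ K\le\epsilon_0^{-1}\log(1/\epsilon_0)$. For a small enough $c_p\le1/2$, the condition $\Delta\le c_p\Delta^\circ$ then implies $\Delta K\le c_0$, and the block construction applies. ∎

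## E Proof of Theorem 4

### E.1 Preliminaries

Write $G_a(\infty)=\lim_\Delta G_a(\Delta)$. Apply (1) to the regime that uses $p$ through time $t$ and $\pi$ afterwards. For any homogeneous mechanism, this gives
$$pG_1(\Delta+1)+qG_0(\Delta+1)\le\pi G_1(\Delta)+(1-\pi)G_0(\Delta).\tag{7}$$
In particular, $(p-\pi)\{G_0(\infty)-G_1(\infty)\}\ge0$.

If $\pi=p$, then $G_0(\infty)=G_1(\infty)$. This is clear when $G(\infty)=0$. Otherwise put $m(\Delta)=pG_1(\Delta)/G(\Delta)$, and let $T\to\infty$ in (3) with $y=0$:
$$G(\Delta)\,\mathrm{kl}\{m(\Delta),p\}\le\Psi\{G(\Delta)\}\{G(\Delta)-G(\Delta+1)\}.$$
The right side tends to zero, so $m(\Delta)\to p$, which proves the claim.

Now suppose the mechanism has persistent effect $\beta$. The risks are nondecreasing and eventually positive, and their logit difference has a finite limit. So either both $G_a(\infty)$ vanish, or both lie in $(0,1)$ and $G_0(\infty)-G_1(\infty)$ has the sign of $\beta$. In cases (i) and (ii), we have just excluded the second alternative. In those cases, therefore,
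$$G(\Delta)\to0,\qquad G_1(\Delta)/G_0(\Delta)\to e^{-\beta}.\tag{8}$$
Conversely, (8) implies persistent effect $\beta$.

### E.2 Part (i)

The sign condition is equivalent to $z<1$. By (7) and (8), $\limsup G_0(\Delta+1)/G_0(\Delta)\le z$, which gives the bound.

For sharpness, exchange labels if needed so that $\pi<p$ and $\beta<0$. Fix $n\ge1$ and $x\in(0,1)$, and let $P(U\ge k)=x^k$ for $k\ge0$. Apply Lemma 1 to $\tau=n+U\,1(A_1=\cdots=A_n=1)$.

The indicator has $Q_{j,a}$-mean $ap^{j-1}\pi^{n-j}$ for $j\le n$, and $p^n$ for $j>n$. Thus, for $\Delta\ge n$,
$$G_0(\Delta)=\frac{p^nx^{\Delta+1}}{(1-x)\mathbb E\tau},\qquad\frac{G_1(\Delta)}{G_0(\Delta)}=\rho_n(x):=1+\frac{1-x}{px}\sum_{i=0}^{n-1}\Big(\frac\pi{px}\Big)^i.$$
The function $\rho_n$ decreases continuously from $\infty$ to 1, so $\rho_n(x_n)=e^{-\beta}$ for some $x_n$. This mechanism satisfies (8) and $G(\Delta)^{1/\Delta}\to x_n$.

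On $(\pi/p,1)$, $\rho_n(x)$ converges to $1+(1-x)/(px-\pi)$. This limit is strictly decreasing and equals $e^{-\beta}$ at $z\in(\pi/p,1)$. Hence $x_n\to z$. ∎

### E.3 Part (ii): The Bound

Let $I(\theta)=\int_0^1\varphi(\theta v)\,dv/v$. Its derivative increases strictly from $-p$ to $q$ and vanishes at zero. So the maximizer $\theta$ in the definition of $J$ is nonzero, $J>0$, and
$$\int_0^1\varphi'(\theta v)\,dv=m_\beta-p.\tag{9}$$

By (8), $D_t$ is finite and $m(\Delta)\to m_\beta$. Put $f(k)=P(D_t=k)$. For $t\ge2$, let $\mathcal G_{t,n}=\{R_{t-1}=1,D_t=n\}$ be the event that a gap of length $n$ starts at $t$. By (1),
$$w_n:=P(\mathcal G_{t,n})=f(n)-f(n+1).$$
Thus $f$ is nonincreasing and $\sum_{n\ge k}w_n=f(k)$. Also $f>0$, because $G>0$.

**Step 1: Combining windows.** Fix $N$ and put
$$\lambda_k=1/f(\min(k,N)),\qquad M=\sum_{k\ge1}\lambda_kf(k)\in[N,\infty),\qquad L=\log\{1/f(N)\}.$$
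With $\lambda_0=0$, $G(0)=1$ and $m(0)=p$,
$$\mathbb E\{\lambda_{D_t}(A_t-p)\}=\sum_{\Delta\ge0}(\lambda_{\Delta+1}-\lambda_\Delta)G(\Delta)\{m(\Delta)-p\}=\{m_\beta-p+o(1)\}M\tag{10}$$
as $N\to\infty$. Indeed, the weights are nonnegative and sum to $M\to\infty$, while each fixed weight is eventually constant in $N$.

**Step 2: Regrouping by gaps.** Let $Z_{t,n}=\theta\sum_{k\le n}\lambda_k(A_{t+n-k}-p)$. The sums
$$\theta\sum_{t\le T}\lambda_{D_t}(A_t-p)\qquad\text{and}\qquad\sum_{t=2}^T\sum_n1(\mathcal G_{t,n})Z_{t,n}$$
differ only through the first gap and the part of the last gap after $T$. For fixed $N$ these terms are bounded. Since $\sum_nw_n(n-i)_+=G(i)$, their expected number is at most $2\sum_{0\le i<T}G(i)=o(T)$.

The treatments are independent $\mathrm{Bernoulli}(p)$ variables. For any $u>0$, Jensen's inequality applied to $e^{uZ_{t,n}}$, conditionally on $\mathcal G_{t,n}$, gives
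$$\mathbb E\{1(\mathcal G_{t,n})Z_{t,n}\}\le\frac{w_n}u\Big\{\log\frac1{w_n}+\sum_{k\le n}\varphi(\theta u\lambda_k)\Big\}.\tag{11}$$
Terms with $w_n=0$ are omitted.

**Step 3: Gaps with $n<N$.** Average (11) over $u$ uniform on $(f(n+1),f(n))$, and sum over $n<N$. Since $\varphi\ge0$, the terms containing $\varphi$ total
$$\sum_{k<N}\int_{f(N)}^{f(k)}\varphi\{\theta u/f(k)\}\frac{du}u\le MI(\theta).$$
Put $h_n=\log\{f(n)/f(n+1)\}$, so that $w_n\ge f(n)h_n/(1+h_n)$. The remaining terms total
$$\sum_{n<N}h_n\log\frac1{w_n}\le\sum_{n<N}h_n\log\frac1{f(n)}+\sum_{n<N}\sqrt{h_n}\le\frac{L^2}2+\sqrt{ML}.$$
Here we used $\log(1+x)\le\sqrt x$, a left Riemann sum for $\int x\,dx$, and the Cauchy–Schwarz inequality.

**Step 4: Gaps with $n\ge N$.** Fix $\xi>0$ and take $u=\xi f(N)$. Hoeffding's lemma gives $\varphi(x)\le x^2/8$. Since $u\lambda_k\le\xi$ and $\sum_nw_n\sum_{k\le n}\lambda_k=M$, the terms containing $\varphi$ total at most $\theta^2\xi M/8$.

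Under the probability law $w_n/f(N)$, $n\ge N$, the positive integer $n-N+1$ has mean at most $M$. Comparison with a geometric law bounds its entropy by $1+\log M$. So the remaining terms total at most $(L+1+\log M)/\xi$.

**Step 5: Conclusion.** Divide the sums in Step 2 by $T$, take expectations, and let $T\to\infty$. By (10) and Steps 3 and 4, as $N\to\infty$,
$$\{J-\theta^2\xi/8-o(1)\}M\le L^2/2+\sqrt{ML}+L/\xi.$$
Along any subsequence with $L^2\le2JM$, the last two terms are $o(M)$. Since $\xi$ is arbitrary, $\liminf L^2/M\ge2J$.

As $M\ge N$, we obtain $f(N)\le\exp\{-(1+o(1))\sqrt{2JN}\}$. Summing over $N>\Delta$ proves the bound. ∎

### E.4 Part (ii): Equality

Let $\gamma=\sqrt{2J}$ and $a(x)=p+\varphi'(\theta e^{-x})$, so that $\operatorname{logit}a(x)=\operatorname{logit}p+\theta e^{-x}$. By (9) and the identity $\mathrm{kl}\{p+\varphi'(v),p\}=v\varphi'(v)-\varphi(v)$,
$$\int_0^\infty e^{-x}a(x)\,dx=m_\beta,\qquad\int_0^\infty\mathrm{kl}\{a(x),p\}\,dx=J.\tag{12}$$
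The second integrand is decreasing.

Put $s_n=2\sqrt n/\gamma$ and $\ell_n=\lceil n^{2/3}\rceil\le n$. Under $\tilde P_n$, let the $A_j$ be independent, with success probability $a(j/s_n)$ for $j\le\ell_n$ and $p$ afterwards. Let $\Lambda_n=d\tilde P_n/dP$.

Under $\tilde P_n$, $\log\Lambda_n$ has mean at most $s_nJ=\gamma\sqrt n$ and variance at most $\theta^2s_n/8$. By Chebyshev's inequality, the event
$$\mathcal B_n=\{\log\Lambda_n\le\gamma\sqrt n+n^{2/5}\}$$
has $\tilde P_n$-probability tending to one.

Define $\tau$ as follows. Draw $n\ge1$ with probability $\kappa e^{-n^{2/5}}$, where $\kappa$ is a normalizing constant. After observing $\ell_n$ treatments, accept $n$ with probability
$$\Lambda_n1(\mathcal B_n)\exp(-\gamma\sqrt n-n^{2/5})\le1.$$
Set $\tau=n$ on acceptance and $\tau=\ell_n$ otherwise. This is a stopping time with finite mean. With $\omega_n=\kappa\exp(-\gamma\sqrt n-2n^{2/5})$, Lemma 1 gives
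$$\mathbb E(\tau)\,G(\Delta)=\sum_{n>\Delta}\omega_n\sum_{j\le n-\Delta}\tilde P_n(\mathcal B_n)+o(\omega_\Delta),$$
$$\mathbb E(\tau)\,pG_1(\Delta)=\sum_{n>\Delta}\omega_n\sum_{j\le n-\Delta}\tilde P_n(A_j=1,\mathcal B_n)+o(\omega_\Delta).$$
The remainders come from rejections with $\ell_n>\Delta$. They are at most $\kappa\sum_{n>\Delta^{3/2}}ne^{-n^{2/5}}=\exp\{-(1+o(1))\Delta^{3/5}\}$.

Since $\ell_n/s_n\to\infty$, we have $\tilde P_n(A_j=1,\mathcal B_n)=a(j/s_n)+o(1)$ uniformly in $j$. Write $n=\Delta+ys_\Delta$ and $j=xs_\Delta$. Then $\omega_n/\omega_\Delta\to e^{-y}$ and $s_n/s_\Delta\to1$, uniformly for bounded $y$. Moreover, $\omega_n/\omega_\Delta\le\exp(2-2\sqrt{1+y})$ once $s_\Delta\le\Delta$.

By dominated convergence and (12), the two double sums, divided by $\omega_\Delta s_\Delta^2$, converge to
$$\iint_{0<x<y}e^{-y}\,dx\,dy=1\qquad\text{and}\qquad\iint_{0<x<y}e^{-y}a(x)\,dx\,dy=m_\beta.$$
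Hence $\log G(\Delta)\sim-\gamma\sqrt\Delta$ and $pG_1/G\to m_\beta$. Together these give (8). ∎

### E.5 Part (iii)

Assume $\pi<p$ and $\beta>0$, and fix $b\in(\pi,p)$. Let
$$\tau_n=\min\{k\ge1:A_1+\cdots+A_k>b(k-n)_+\}.$$
The walk with increments $A_j-b$ has positive drift under $p$, so $\mathbb E\tau_n<\infty$. It has negative drift under $\pi$, so $\tau_0=\infty$ with some probability $c_2>0$ under that policy.

Apply Lemma 1 to $\tau_n$. For $a=1$ the terms with $j\le n$ vanish, and for $a=0$ we keep only the term $j=1$. This gives
$$\mathbb E(\tau_n)G_1(\infty)\le\sum_{j>n}P(\tau_n\ge j)=q^n\mathbb E\tau_0,\qquad\mathbb E(\tau_n)G_0(\infty)\ge c_2(1-\pi)^{n-1}.$$
Since $q<1-\pi$, we can fix $n$ with $G_1(\infty)<e^{-\beta}G_0(\infty)$.

Mix in, with weight $\alpha\in(0,1]$, a mechanism in which half of the individuals always have events and half never do. Both limiting risks then lie in $(0,1)$. Their logit difference is continuous in $\alpha$, exceeds $\beta$ for small $\alpha$, and is zero at $\alpha=1$. It therefore equals $\beta$ for some $\alpha$, and this mechanism has $G(\infty)>0$. ∎

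## References

Bao, Y., Bell, L., Williamson, E., Garnett, C. & Qian, T. (2023), 'Estimating causal effects for binary outcomes using per-decision inverse probability weighting', arXiv:2308.12260.

Boruvka, A., Almirall, D., Witkiewitz, K. & Murphy, S. A. (2018), 'Assessing time-varying causal effect moderation in mobile health', *J. Amer. Statist. Assoc.* **113**.

Cox, D. R. (1962), *Renewal Theory*, Methuen.

Erdős, P. & Rényi, A. (1970), 'On a new law of large numbers', *J. Analyse Math.* **23**.

Guo, F. R., Richardson, T. S. & Robins, J. M. (2021), Discussion of Qian et al. (2021), *Biometrika* **108**; arXiv:2103.02323.

Havercroft, W. G. & Didelez, V. (2012), 'Simulating from marginal structural models with time-dependent confounding', *Statist. Med.* **31**.

Impagliazzo, R., Moore, C. & Russell, A. (2014), 'An entropic proof of Chang's inequality', *SIAM J. Discrete Math.* **28**.

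Jewell, N. P. & Nielsen, J. P. (1993), 'A framework for consistent prediction rules based on markers', *Biometrika* **80**.

Page, E. S. (1954), 'Continuous inspection schemes', *Biometrika* **41**.

Qian, T., Yoo, H., Klasnja, P., Almirall, D. & Murphy, S. A. (2021), 'Estimating time-varying causal excursion effects in mobile health with binary outcomes', *Biometrika* **108**.

Richardson, T. S., Robins, J. M. & Wang, L. (2017), 'On modeling and estimation for the relative risk and risk difference', *J. Amer. Statist. Assoc.* **112**.

Robins, J. M., Hernán, M. A. & Rotnitzky, A. (2007), 'Invited commentary: Effect modification by time-varying covariates', *Amer. J. Epidemiol.* **166**.

Talagrand, M. (1996), 'How much are increasing sets positively correlated?', *Combinatorica* **16**.

Wang, L., Richardson, T. S. & Robins, J. M. (2017), 'Congenial causal inference with binary structural nested mean models', arXiv:1709.08281.

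Young, J. G., Hernán, M. A., Picciotto, S. & Robins, J. M. (2010), 'Relation between three classes of structural models for the effect of a time-varying exposure on survival', *Lifetime Data Anal.* **16**.

Yu, J. & Qian, T. (2025), 'Robust estimation of moderated causal excursion odds ratio in micro-randomized trials', arXiv:2509.20555.

Zubkov, A. M. & Serov, A. A. (2013), 'A complete proof of universal inequalities for the distribution function of the binomial law', *Theory Probab. Appl.* **57**.
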